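\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Dom}{\mathbf{Dom}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{On the Price of Stability in the Discounted\\ Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of model-free methods for the discounted Linear Quadratic Regulator (LQR) often take the discount factor $\gamma$ so close to one that good policies are automatically stable. We study the problem for a fixed $\gamma$, with stability imposed as a constraint. If $\kappa$ is the condition number of the undiscounted problem, then ignoring the discount gives a stable gain whose cost is within a factor $\gamma+(1-\gamma)\kappa$ of optimal. We prove that, for every rational $\gamma\in(0,1)$, it is NP-hard to improve this factor by more than a power of $\log\kappa$. This holds for a single input, full state feedback and no restriction on the gain other than stability. We obtain matching bounds for policies with finite memory. We also show that descent through stable policies can be trapped in exponentially many ways even when the optimal gain is stable.
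\end{abstract}

\section{Introduction}
The LQR is the standard test case for reinforcement learning in continuous spaces. Its cost is a non-convex function of the feedback gain, but it satisfies the Polyak--{\L}ojasiewicz (PL) condition, so that local methods find the global optimum \cite{fazel}. With a discount factor $\gamma<1$, however, a gain $K$ has finite cost as soon as the spectral radius of the closed loop satisfies $\rho(A+BK)<\gamma^{-1/2}$. A cheap policy, and even the optimal one, may therefore be unstable.

Jin, Schmitt and Wen \cite{jsw} meet this difficulty in their analysis of policy iteration, the policy gradient method and the actor-critic algorithm. Their objective $J$ is discounted, while their critic samples from the stationary distribution. Hence their feasible set is
\[
\Dom=\{K:\rho(A+BK)<1\}.
\]
They reconcile the two by taking $\gamma$ so close to $1$ that the relevant sublevel sets of $J$ lie inside $\Dom$ \cite[Lemma 2.1]{jsw}. But $\gamma$ is often a part of the problem and cannot be chosen. In this paper we ask: \emph{for a given $\gamma$, how well can any efficient method minimize $J$ over $\Dom$?} A feasible point and the unconstrained minimizer are each obtained from one Riccati equation. Nevertheless, we find that in the worst case one can hardly do better than to ignore the discount, even if the model is known.

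\subsection{Related work}
Postoyan et al.\ \cite{postoyan} show that the discounted optimal policy can be unstable and that it is stable for $\gamma$ near $1$. Discount annealing exploits the latter fact \cite{perdomo}. The closest work to ours is that of de Brusse et al.\ \cite{debrusse}. For fixed $\gamma$ they give stability tests, and they design stabilizing gains by linear matrix inequalities and by a safeguarded policy iteration. They leave the quantification of the loss in cost to future work.

After a rescaling, our problem is the classical one of minimizing a quadratic cost with the closed-loop poles confined to a smaller disc. The design of Anderson and Moore \cite{am} meets such a constraint by weighting the cost exponentially; see \cite{hb,wb} for later approaches. We know of no hardness result or optimal approximation ratio for either formulation.

Blondel and Tsitsiklis \cite{bt} proved that stabilization is NP-hard when the entries of the gain must lie in given intervals. Unconstrained static \emph{output} feedback stabilization was recently shown to be NP-hard \cite{lofberg,ahmadi,barkai,liu}. In particular, Liu \cite{liu} reduces 3-SAT to single-input plants with stabilizing gains in $\{\pm1\}^p$. We also encode a formula in the stabilizing gains of a plant, and we claim no novelty for this idea. In those problems feasibility is hard, whereas in ours it is easy and the gain is free to use the whole state.

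\subsection{Contribution}
We determine the best polynomial-time approximation ratio up to a polylogarithmic factor. Table~\ref{tab} summarizes Theorem~\ref{thm:upper}, Theorem~\ref{thm:hard} and Corollary~\ref{cor:hard}. The numbers $\kappa\ge1$ and $\beta\in[0,1)$ are defined in \eqref{eq:kappa} from the undiscounted and the discounted Riccati solution, respectively.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Stable policies & Ratio attained & NP-hard ratio\\
\hline
Static gains & $1+(1-\gamma)(\kappa-1)$ & $\kappa/\mathrm{polylog}\,\kappa$\\
\hline
Memory $\ell=\lfloor\theta\log_{1/\gamma}\kappa\rfloor$, $0\le\theta<1$ & $1+(1-\gamma)(\kappa-1)\beta^\ell$ & $\kappa\gamma^\ell/\mathrm{polylog}\,\kappa$\\
\hline
\end{tabular}
\caption{Approximation ratios for fixed $\gamma$. The hard instances satisfy $\beta^\ell=O(\gamma^\ell)$.}
\label{tab}
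\end{table}

It is known that the stability constraint is inactive when $\beta<\gamma$. Our hard instances have $n$ states and satisfy $\beta\le\gamma(1+n^{-2})$, so this condition is a sharp threshold for tractability. In addition, Theorem~\ref{thm:traps} shows without any complexity assumption that stability of the optimal gain is not enough for descent methods that stay in $\Dom$.

The upper bounds are elementary. The main idea of the lower bounds is that discounting turns delay into an information constraint. Feedback from a signal that the noise reaches only after $k$ steps is cheaper by a factor $\gamma^k$, but it stabilizes just as well. We pass selected outputs of a plant through long delay lines, so that a cheap policy can use essentially only these outputs. Such a policy can still apply arbitrary filters with unbounded coefficients to them, and our construction has to defeat all of these filters.

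\subsection{Organization}
Section~\ref{sec:pre} defines the price of stability, and Section~\ref{sec:upper} bounds it from above. Section~\ref{sec:constr} constructs the hard systems and analyzes their stable policies. Section~\ref{sec:hard} estimates their costs and proves the hardness results. Section~\ref{sec:descent} treats descent methods, and Section~\ref{sec:concl} concludes.

\section{Preliminary}\label{sec:pre}
As in \cite{jsw}, we consider
\[
x_{t+1}=Ax_t+Bu_t+\omega_t,\qquad x_0=0,\qquad c(x,u)=x^\top Sx+u^\top Ru,
\]
where $x_t\in\mathbb R^n$, the pair $(A,B)$ is stabilizable, $S,R\succ0$, and the $\omega_t\sim N(0,D_\omega)$ are independent with $D_\omega\succ0$. The objective is $J=\mathbb E\sum_{t\ge0}\gamma^tc(x_t,u_t)$. We write $\|\cdot\|$ for the Euclidean and the spectral norm.

For $0<\gamma\le1$, let $P_\gamma$ be the positive definite solution of
\begin{equation}\label{eq:are}
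P_\gamma=S+\gamma A^\top P_\gamma A-\gamma^2A^\top P_\gamma B(R+\gamma B^\top P_\gamma B)^{-1}B^\top P_\gamma A .
\end{equation}
Then $x^\top P_\gamma x$ is the least noise-free cost from the initial state $x$ over all input sequences. It is attained by the gain $K^*=-\gamma(R+\gamma B^\top P_\gamma B)^{-1}B^\top P_\gamma A$. The corresponding gain for discount factor $1$ is denoted by $\bar K$ and belongs to $\Dom$. From now on $\gamma\in(0,1)$ is fixed, and we put
\begin{equation}\label{eq:kappa}
\kappa=\lambda_{\max}(S^{-1}P_1),\qquad \beta=1-\frac1{\lambda_{\max}(S^{-1}P_\gamma)} .
\end{equation}
Both numbers are independent of the state coordinates. With $F_*=A+BK^*$, equation \eqref{eq:are} gives
\begin{equation}\label{eq:beta}
\gamma F_*^\top P_\gamma F_*\preceq P_\gamma-S\preceq\beta P_\gamma .
\end{equation}
Thus $K^*\in\Dom$ if $\beta<\gamma$. This is the known test $(1-\gamma)P_\gamma\prec S$; see \cite[(11)]{debrusse}.

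\subsection{Stochastic policies with memory}
A policy $\pi$ of memory $\ell\ge0$ has the form
\begin{equation}\label{eq:policy}
u_t=\bar u_t+\eta_t,\qquad \bar u_t=\sum_{j=0}^{\ell}K_jx_{t-j}+\sum_{j=1}^{\ell}L_j\bar u_{t-j},
\end{equation}
where the $\eta_t\sim N(0,\sigma^2I)$ are independent and all signals vanish at negative times. For $\ell=0$ these are the Gaussian policies of \cite{jsw}, which we identify with their gains. We call $\pi$ \emph{stable} if the closed-loop matrix acting on $(x_t,\dots,x_{t-\ell},\bar u_{t-1},\dots,\bar u_{t-\ell})$ has spectral radius less than one.

Let $x^\top P(\pi)x$ be the discounted cost of $\pi$ from $x_0=x$ with both noises switched off, provided that it is finite for all $x$. The total noise $\omega_t+B\eta_t$ has covariance $D=D_\omega+\sigma^2BB^\top$ and acts as a new initial state at time $t+1$. By linearity and independence,
\begin{equation}\label{eq:J}
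J(\pi)=\frac{\gamma}{1-\gamma}\Tr[DP(\pi)]+\frac{\sigma^2\Tr[R]}{1-\gamma}.
\end{equation}
We define the \emph{price of stability} with memory $\ell$ by
\[
\Pi_\ell=\frac{\inf\{J(\pi):\pi\text{ is stable and has memory }\ell\}}{J(K^*)} .
\]
Since $P(\pi)\succeq P_\gamma$, we have $\Pi_\ell\ge1$. The numerator of $\Pi_0$ is $\inf_{\Dom}J$.

\section{The Riccati method}\label{sec:upper}
We treat each disturbance with $K^*$ for $\ell$ steps and then hand it over to $\bar K$. In the familiar disturbance feedback form (see, e.g., \cite{agarwal}), this is the policy $\pi_\ell$ given by
\[
\bar u_t=\bar Kx_t+(K^*-\bar K)\sum_{j=0}^{\ell-1}F_*^j\,w_{t-j},\qquad w_t=x_t-Ax_{t-1}-B\bar u_{t-1}.
\]
It requires only two Riccati equations, and $\pi_0=\bar K$ simply ignores the discount.

\begin{theorem}\label{thm:upper}
The policy $\pi_\ell$ is stable, has memory $\ell$, and satisfies $J(\pi_\ell)\le M_\ell J(K^*)$, where
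\[
M_\ell=1+(1-\gamma)(\kappa-1)\beta^\ell .
\]
In particular, $1\le\Pi_\ell\le M_\ell$.
\end{theorem}
\begin{proof}
Let $V(x)=x^\top P_1x$ and $x'=Ax+Bu$. We have $V(x)\le\kappa\,c(x,u)$ and $V(x)-V(x')\le c(x,u)$. Hence
\[
V(x)-\gamma V(x')\le\big((1-\gamma)\kappa+\gamma\big)c(x,u)=M_0\,c(x,u).
\]
Summing with weights $\gamma^t$ along the trajectory of $K^*$ gives $P_1\preceq M_0P_\gamma$. Discounting only lowers the cost of $\bar K$, so $P(\bar K)\preceq M_0P_\gamma$.

Without noise we have $w_t=0$ for $t\ge1$, whatever the initial history is. Thus $\bar u_t=\bar Kx_t$ for $t\ge\ell$, and $\pi_\ell$ is stable. If the past vanishes, then $w_0=x_0$, and induction gives $\bar u_t=K^*x_t$ for $t<\ell$. By \eqref{eq:beta},
\[
P(\pi_\ell)-P_\gamma=\gamma^\ell(F_*^\ell)^\top\big(P(\bar K)-P_\gamma\big)F_*^\ell\preceq(M_0-1)\beta^\ell P_\gamma .
\]
The claim now follows from \eqref{eq:J}.
\end{proof}

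\section{The hard systems}\label{sec:constr}
Let $\Phi$ be a 3-CNF formula with $p\ge1$ variables, and let $m$ be $2p$ plus the number of clauses. An integer $k\ge1$ will be the length of the delay lines. We set
\[
N=(mk)^3,\qquad \eps=N^{-6},\qquad \delta=1/100 .
\]
In the rest of the paper, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\gamma$. We assume $m\ge m_0$ for a sufficiently large $m_0=m_0(\gamma)$, which can be arranged by adding unused variables.

\subsection{Gadgets}
Assignments are vectors $y\in\{\pm1\}^p$, where $1$ means true. A \emph{gadget} consists of a linear form $\psi$ on $\mathbb C^p$ and a rational function $h$. We use two gadgets for each variable $i$ and one for each clause, which makes $m$ in total:
\begin{align*}
\text{(G1)}\quad&\psi(y)=y_i, & h(s)&=\frac{s-1}{(s+1)(s+2)},\\
\text{(G2)}\quad&\psi(y)=y_i, & h(s)&=\frac{2\ii(s+\delta)}{(s+\delta)^2-1},\\
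\text{(G3)}\quad&\psi(y)=\pm y_{i_1}\pm y_{i_2}\pm y_{i_3}, & h(s)&=\frac1{s+3/2}.
\end{align*}
The indices and signs in (G3) are those of the literals of the clause. All poles are simple and all residues have modulus at most $3$. The poles lie in $[-2,-1]$, except for the pole $1-\delta$ of (G2). With $q$ the displayed denominator of $h$, we define the monic polynomial
\[
\chi_y(s)=q(s)\big(1+\psi(y)h(s)\big).
\]
Gadget (G1) will exclude large gains, by the classical fact that high gain drives a closed-loop pole to an open-loop zero. The next lemma explains the other two.

\begin{lemma}\label{lem:gadget}
\textup{(a)} If $y\in\{\pm1\}^p$ satisfies $\Phi$, then for every gadget all roots of $\chi_y$ have real part at most $-\delta$.

\textup{(b)} Let $y\in\mathbb C^p$ with $\max_i|y_i|\le20$. Suppose that for no gadget $\chi_y$ has a root with $\re s\ge1/200$ and $|s|\le62$. Then $|\re y_i|>2/3$ for all $i$, and $\sign(\re y)$ satisfies $\Phi$.
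\end{lemma}
\begin{proof}
(a) For (G1) the polynomial is $s^2+4s+1$ or $s^2+2s+3$. For (G2) it is $(s+\delta\pm\ii)^2$. For (G3) its root is $-3/2-\psi(y)\le-1/2$.

(b) For (G2) the roots are $s=-\delta-\ii w$, where $w+1/w=2y_i$. The two solutions are reciprocal, so we may take $w=re^{\ii\varphi}$ with $\sin\varphi\ge0$, and $1/41\le r\le41$. Suppose that $|\re y_i|\le2/3$. Since $2\re y_i=(r+1/r)\cos\varphi$, we get $|\cos\varphi|\le2/3$ and
\[
\re s=r\sin\varphi-\delta\ge\frac{\sqrt5}{123}-\frac1{100}>\frac1{200},\qquad |s|\le42,
\]
a contradiction. So $|\re y_i|>2/3$ for all $i$. If $\sign(\re y)$ violated a clause, then $\re\psi(y)<-2$ for its gadget. The root $-3/2-\psi(y)$ would have real part above $1/2$ and modulus at most $62$.
\end{proof}

\subsection{The plant and the delay lines}
We place the gadgets at the rational points
\[
\zeta_a=\frac{N+1-a+\ii a}{N+1-a-\ii a},\qquad a=1,\dots,N,
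\]
of the upper unit half circle, which we call nodes. The list of $m$ gadgets is repeated periodically, and $(\psi_a,h_a,q_a)$ denotes the gadget at $\zeta_a$. The argument of $\zeta_a$ is the value of $2\arctan(t/(1-t))$ at $t=a/(N+1)$. This function increases from $0$ to $\pi$ on $[0,1]$ with derivative in $[2,4]$. Therefore:
\begin{itemize}
\item[(N1)] the $2N$ points $\zeta_a,\bar\zeta_a$ have mutual distances at least $1/N$;
\item[(N2)] every point of the closed upper half circle is within $4m/N$ of a copy of every gadget.
\end{itemize}

For each node $a$ and each pole $\alpha$ of $h_a$, with residue $r$, the plant has a complex mode
\[
\xi^{a,\alpha}_{t+1}=\lambda\,\xi^{a,\alpha}_t+\sqrt\eps\,u_t,\qquad\lambda=\zeta_a(1+\eps\alpha),
\]
driven by a common real scalar input. Let $\psi_{a,i}$ be the coefficient of $y_i$ in $\psi_a$. The plant has $p$ outputs, the $i$-th of which is $\sum_{a,\alpha}2\re(\sqrt\eps\,\zeta_a^{k+1}r\,\psi_{a,i}\,\xi^{a,\alpha})$. Taking real and imaginary parts as coordinates, we obtain a real system $\xi_{t+1}=A_0\xi_t+bu_t$ with output $C\xi_t$ and rational data. Its dimension $n_0$ lies in $[2N,4N]$. The matrix $A_0$ is normal with eigenvalues $\lambda,\bar\lambda$, and for $y\in\mathbb C^p$ we have
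\begin{equation}\label{eq:transfer}
y^\top C(zI-A_0)^{-1}b=\eps\sum_{a,\alpha}\psi_a(y)\left(\frac{\zeta_a^{k+1}r}{z-\lambda}+\frac{\bar\zeta_a^{k+1}\bar r}{z-\bar\lambda}\right).
\end{equation}

The full state is $x=(\xi,x^1,\dots,x^k)$ with $x^j\in\mathbb R^p$, and $(A,B)$ is defined by
\[
\xi_{t+1}=A_0\xi_t+bu_t,\qquad x^1_{t+1}=C\xi_t,\qquad x^{j+1}_{t+1}=x^j_t\quad(1\le j<k).
\]
Thus $2N\le n\le5N$, and
\begin{equation}\label{eq:norms}
\|A_0\|\le1+\eps,\qquad\|b\|^2\le2N\eps,\qquad\|C\|^2=O(N\eps),\qquad\|A\|\le1+O(N^{-5/2}).
\end{equation}

\subsection{Stable policies}
Consider a policy of memory $\ell\le k$ without noise. Substituting $x_t^j=C\xi_{t-j}$ in \eqref{eq:policy} gives
\begin{equation}\label{eq:reduced}
u_t-\sum_{j=1}^\ell L_ju_{t-j}=\sum_{j=0}^\ell g_j\xi_{t-j}-\sum_{j=\ell+1}^{\ell+k}v_j^\top C\xi_{t-j}
\end{equation}
with real row vectors $g_j$ and $v_j\in\mathbb R^p$, because lags greater than $\ell$ are available only through the delay lines. We define
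\[
f_0(z)=1-\sum_{j=1}^\ell L_jz^{-j},\qquad f(z)=\sum_{j=\ell+1}^{\ell+k}v_jz^{k-j},\qquad g(z)=\sum_{j=0}^\ell g_jz^{-j},
\]
and write $f=(f_1,\dots,f_p)^\top$. All exponents lie in $[-k,k]$. Let
\[
H_0=\max_{|z|=1}|f_0(z)|\ge1,\qquad H_1=\max_{1\le i\le p}\max_{|z|=1}|f_i(z)|,\qquad H=\max\{H_0,H_1\}.
\]
A number $z\ne0$ is a closed-loop eigenvalue if and only if there is a nonzero solution of the form $(x_t,u_t)=z^t(x,u)$. Such solutions satisfy $x_t^j=C\xi_{t-j}$. By a Schur complement, the nonzero eigenvalues are therefore the zeros of the Laurent polynomial $\det(zI-A_0)\Delta(z)$, where
\[
\Delta(z)=f_0(z)+\big(z^{-k}f(z)^\top C-g(z)\big)(zI-A_0)^{-1}b .
\]
We shall see in Lemma~\ref{lem:no} that every cheap policy satisfies
\begin{equation}\label{eq:small}
\|g_j\|\le N\eps H_0,\qquad j=0,\dots,\ell .
\end{equation}
Under this condition the loop looks like a single gadget near each node. It is essential that the error below is proportional to $H$, since no bound on $H$ is assumed.

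\begin{lemma}\label{lem:local}
Let $z=\zeta_a(1+\eps s)$. The function $q_a(s)\Delta(z)$ is holomorphic on $|s|\le100$, and its zeros there correspond exactly to the closed-loop eigenvalues with $|z-\zeta_a|\le100\eps$. If \eqref{eq:small} holds, $|z_0|=1$ and $|z_0-\zeta_a|\le4m/N$, then uniformly for $|s|\le100$,
\[
q_a(s)\Delta(z)=q_a(s)\big[f_0(z_0)+\psi_a(f(z_0))h_a(s)\big]+O(H/m^2).
\]
\end{lemma}
\begin{proof}
For the eigenvalues $\lambda=\zeta_a(1+\eps\alpha)$ we have $z-\lambda=\eps\zeta_a(s-\alpha)$. By (N1), all other eigenvalues of $A_0$ are at distance at least $1/(2N)$ from $z$. Hence $\det(zI-A_0)$ is $q_a(s)$ times a nonvanishing holomorphic function, which proves the first claim.

Since $A_0$ is normal, we also get $\|q_a(s)(zI-A_0)^{-1}\|=O(1/\eps)$. By \eqref{eq:small} and \eqref{eq:norms}, the term containing $g$ contributes $O(kNH\|b\|)=O(kN^{-3/2}H)$.

The coefficients of each $f_i$ are Fourier coefficients, so they are at most $H$ in modulus. Moreover, $|z^j-z_0^j|=O(k|z-z_0|)$ for $|j|\le k$. Thus
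\[
f_i(z)-f_i(z_0)=O(k^2Hm/N)=O(H/m^2),\qquad0\le i\le p .
\]
Now take $y=f(z)$ in \eqref{eq:transfer}. The terms with poles near $\zeta_a$ add up to $\zeta_a^k\psi_a(f(z))h_a(s)$. There are at most $4N$ other terms, each of size $O(\eps NH)$. Finally, $(\zeta_a/z)^k=1+O(k\eps)$, and the polynomials $q_a$ and $q_ah_a$ are bounded on $|s|\le100$. All these errors are $O(H/m^2)$.
\end{proof}

\begin{lemma}\label{lem:encode}
If $y\in\{\pm1\}^p$ satisfies $\Phi$, then the gain $K^y$ defined by $K^yx=-y^\top x^k$ is stable.
\end{lemma}
\begin{proof}
Here $f_0=1$, $f=y$ and $g=0$. Let $|z|\ge1$. Suppose first that $z=\zeta_a(1+\eps s)$ with $|s|\le100$. Then $\re s\ge-\eps|s|^2/2\ge-\delta/2$, so $|\chi_y(s)|\ge\delta^2/4$ by Lemma~\ref{lem:gadget}(a). By Lemma~\ref{lem:local}, $z$ is not an eigenvalue. The same holds near $\bar\zeta_a$ by conjugation.

Otherwise $z$ is at distance more than $100\eps$ from all the points $\zeta_a,\bar\zeta_a$, and $\det(zI-A_0)\neq0$. The nearest of these points contributes at most two terms to \eqref{eq:transfer}, each of modulus at most $9/98$. By (N1), the others contribute $O(\eps N^2)$ in total. Hence $|\Delta(z)-1|<1$, and $z$ is not an eigenvalue.
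\end{proof}

\begin{lemma}\label{lem:decode}
Suppose that a stable policy of memory $\ell\le k$ satisfies \eqref{eq:small}. Let $z_0$ be any point of the closed upper half circle with $|f_0(z_0)|=H_0$, and put $y=f(z_0)/f_0(z_0)$. Then $|\re y_i|>2/3$ for all $i$, and $\sign(\re y)$ satisfies $\Phi$.
\end{lemma}
\begin{proof}
Each $f_i$ has real coefficients, so its maximum modulus on the circle is attained on the upper half. Suppose that $H_1\ge20H_0$, and choose $i\ge1$ and $z_1$ on the upper half with $|f_i(z_1)|=H_1=H$. By (N2), a copy of (G1) for the variable $i$ lies within $4m/N$ of $z_1$. At this node Lemma~\ref{lem:local} gives
\[
\frac{q_a(s)\Delta(z)}{f_i(z_1)}=(s-1)+\frac{f_0(z_1)}{f_i(z_1)}(s+1)(s+2)+O(m^{-2}).
\]
On $|s-1|=1/2$ the second term has modulus at most $\frac1{20}\cdot\frac52\cdot\frac72=\frac7{16}<\frac12$. By Rouch\'e's theorem there is a zero with $\re s>0$, and so an eigenvalue with $|z|>1$. This contradicts stability.

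Thus $H\le20H_0$ and $\max_i|y_i|\le20$. By (N2) and Lemma~\ref{lem:local}, every gadget has a copy at which
\[
q_a(s)\Delta(z)/f_0(z_0)=\chi_y(s)+O(m^{-2}).
\]
Suppose that $\chi_y$ has a root $s_0$ with $\re s_0\ge1/200$ and $|s_0|\le62$. Since $\chi_y$ is monic with at most one other root, we have $|\chi_y|\ge10^{-6}$ on at least one of the circles about $s_0$ of radii $10^{-3}$ and $3\cdot10^{-3}$. Rouch\'e's theorem again gives a zero with $\re s>0$, which is impossible. Hence Lemma~\ref{lem:gadget}(b) applies.
\end{proof}

\section{The complexity of the constrained problem}\label{sec:hard}
Assume that $\tau:=N\gamma^k\le1$. We complete the instance by setting
\[
S=\tau I,\qquad R=1,\qquad D=\operatorname{diag}(I_{n_0},\gamma^kI_{pk}),\qquad\sigma^2=\gamma^k .
\]
Then $D_\omega=D-\sigma^2BB^\top\succ0$. By \eqref{eq:norms}, the zero gain has finite cost, and
\begin{equation}\label{eq:zero}
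\tau I\preceq P_\gamma\preceq P(0)\preceq\frac{\tau}{1-\gamma\|A\|^2}I,\qquad J(K^*)\le J(0)=O(N\tau).
\end{equation}
We first compare the costs of satisfiable and unsatisfiable formulas.

\begin{lemma}\label{lem:yes}
If $y$ satisfies $\Phi$, then $J(K^y)\le(1+1/m)J(K^*)$.
\end{lemma}
\begin{proof}
We have $\|A+BK^y\|\le1+O(N^{-2})$ and $\|K^y\|^2=p$, so $\|P(K^y)\|=O(m)$. If the delay lines are empty at time $0$, then $K^y$ applies no input before time $k$. For such initial states, $x^\top P(K^y)x\le x^\top P(0)x+O(\gamma^km)\|x\|^2$. The remaining coordinates have weight $\gamma^k$ in $D$. Since $\Tr[DP(0)]\ge N\tau=N^2\gamma^k$, we obtain
\[
\Tr[DP(K^y)]\le\Tr[DP(0)]+O(\gamma^kmN)\le\big(1+O(m/N)\big)\Tr[DP(0)].
\]
Next let $E=\gamma B^\top P(0)A$, so that $\|E\|^2=O(N^{-5}\tau)$. For $x'=Ax+Bu$,
\[
x^\top P(0)x-\gamma x'^\top P(0)x'\le x^\top Sx-2uEx\le c(x,u)+(Ex)^2\le\big(1+O(N^{-5})\big)c(x,u).
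\]
Summing along the trajectory of $K^*$ gives $P(0)\preceq(1+O(N^{-5}))P_\gamma$. As $m/N\le m^{-2}$, the claim follows from \eqref{eq:J}.
\end{proof}

\begin{lemma}\label{lem:no}
If a stable policy $\pi$ of memory $\ell\le k$ satisfies $\Tr[DP(\pi)]<\gamma^\ell\eps^2$, then $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Start without noise from $x_0=(\xi_0,0,\dots,0)$, and write $u_t=U_t\xi_0$ and $\xi_t=X_t\xi_0$. Since $\Tr[DP(\pi)]\ge\sum_t\gamma^t\|U_t\|^2$, we have $\|U_t\|\le\eps$ for $t\le\ell$. Consequently $\|X_t-A_0^t\|=O(k\eps)$ for $t\le\ell$. On this trajectory \eqref{eq:reduced} holds, and for $t\le\ell$ it reads
\[
U_t-\sum_{j=1}^tL_jU_{t-j}=\sum_{j=0}^tg_jX_{t-j}.
\]
Put $G=\max_{j\le\ell}\|g_j\|$, $V_t=\sum_{j=0}^tg_jA_0^{t-j}$ and $V_{-1}=0$. Since $|L_j|\le H_0$, we get $\|V_t\|=O(k\eps H_0+k^2\eps G)$ for $t\le\ell$. The identity $g_t=V_t-V_{t-1}A_0$ shows that $G$ obeys the same bound. Because $k^2\eps$ is small, $G=O(k\eps H_0)$. This implies \eqref{eq:small}, and Lemma~\ref{lem:decode} yields a satisfying assignment.
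\end{proof}

To compare this gap with Theorem~\ref{thm:upper}, we need the size of $\kappa$.

\begin{lemma}\label{lem:kappa}
For every $\Phi$, the pair $(A,B)$ is stabilizable and $1/(2N)\le\kappa\tau\le O(N^7)$.
\end{lemma}
\begin{proof}
The eigenvalues of $A$ outside the open unit disc are $\varrho\zeta$ with $\varrho=1+\eps(1-\delta)$ and $\zeta\in Z$, where $Z$ consists of the nodes of type (G2) and their conjugates. Let $\|x_0\|=1$, and let $\xi^\zeta$ be the initial value of the corresponding mode, with $\xi^{\bar\zeta}=\overline{\xi^\zeta}$. These modes vanish at time $T=5N^2$ if
\[
\sum_{t=0}^{T-1}\zeta^{-t-1}\big(\varrho^{-t-1}u_t\big)=-\xi^\zeta/\sqrt\eps,\qquad\zeta\in Z .
\]
The Gram matrix of the rows $(\zeta^{-t-1})_{t<T}$ has diagonal entries $T$. By (N1), its other entries have modulus at most $2/|\zeta-\zeta'|\le2N$. Since $|Z|\le2N$, its least eigenvalue is at least $N^2$. The minimum-norm solution is real by conjugation symmetry. As $\varrho^T=O(1)$, it satisfies
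\[
\sum_{t<T}u_t^2=O\big(1/(\eps N^2)\big)=O(N^4),\qquad\sum_{t<T}|u_t|=O(N^3).
\]
By \eqref{eq:norms}, $\|A\|^T=O(1)$ and hence $\|x_t\|^2=O(N)$ for $t\le T$.

From time $T$ on we apply no input. Then $\|\xi_{t+1}\|\le(1-\eps)\|\xi_t\|$, and
\[
\sum_{t\ge T}\|x_t\|^2\le k\|x_T\|^2+(1+k\|C\|^2)\sum_{t\ge T}\|\xi_t\|^2=O(N/\eps)=O(N^7).
\]
Thus every unit initial state has undiscounted cost $O(N^7)$. This proves stabilizability and $\kappa\tau=\|P_1\|=O(N^7)$.

For the lower bound, \eqref{eq:are} and the Cauchy--Schwarz inequality give $P_1\succeq A^\top P_1A/(1+B^\top P_1B)$. Testing with an eigenvector of $A$ for $\varrho\zeta$ yields $B^\top P_1B\ge\varrho^2-1\ge\eps$. Since $\|B\|^2\le2N\eps$, we obtain $\|P_1\|\ge1/(2N)$.
\end{proof}

We can now show that it is hard to tell whether stability is almost free or almost as expensive as Theorem~\ref{thm:upper} permits.

\begin{theorem}\label{thm:hard}
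Fix a rational $\gamma\in(0,1)$. Given a 3-CNF formula $\Phi$ with $m\ge m_0$ and an integer $k\ge1$ with $(mk)^3\gamma^k\le1$, one can construct in time polynomial in $m$ and $k$ a single-input instance with rational data such that
\[
2(mk)^3\le n\le5(mk)^3,\qquad n^{-2}\gamma^{-k}\le\kappa\le n^7\gamma^{-k},\qquad\beta\le\gamma(1+n^{-2}),
\]
and the following holds.
\begin{itemize}
\item[\textup{(i)}] If $\Phi$ is satisfiable, then $\Pi_0\le1+1/m$.
\item[\textup{(ii)}] If $\Phi$ is unsatisfiable, then $\Pi_\ell\ge M_\ell/n^{21}$ for every $\ell\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
The entries of the instance above have $O(k\log N)$ bits. The bounds on $\kappa$ follow from Lemma~\ref{lem:kappa}. From \eqref{eq:zero} we get $\beta\le\gamma\|A\|^2$, which gives the bound on $\beta$ by \eqref{eq:norms}. Statement (i) follows from Lemmas~\ref{lem:encode} and~\ref{lem:yes}.

Let $\Phi$ be unsatisfiable and $\ell\le k$. Lemma~\ref{lem:no} and \eqref{eq:zero} give $\Pi_\ell=\Omega(\gamma^\ell N^{-13}/\tau)$. Since $\beta^\ell=O(\gamma^\ell)$ and $\Pi_\ell\ge1$,
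\[
M_\ell\le1+O(N^7\gamma^\ell/\tau)\le O(N^{20})\,\Pi_\ell .
\]
For $\ell>k$ we have $M_\ell\le M_k=O(N^6)$, so the same conclusion holds.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix a rational $\gamma\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, neither of the following tasks can be solved in polynomial time for all single-input instances with sufficiently large $\kappa$.
\begin{itemize}
\item[\textup{(a)}] For fixed $\theta\in[0,1)$, find a stable policy $\pi$ of memory $\ell\le\theta\log_{1/\gamma}\kappa$ with
\[
J(\pi)\le\frac{\kappa^{1-\theta}}{(\log\kappa)^{121}}\,\inf_{K\in\Dom}J(K).
\]
\item[\textup{(b)}] For fixed $\nu\in(0,1)$, find $K\in\Dom$ with $J(K)\le\kappa^{1-\nu}\inf_{\Dom}J$, under the promise that $\kappa\le n^{14+\lceil61/\nu\rceil}$.
\end{itemize}
\end{corollary}
\begin{proof}
We may assume that $m$ is large. For (a), take $k=m$ and put $Q=(\log\kappa)^{121}$. Then $N=m^6$ and $\log_{1/\gamma}\kappa=k+O(\log m)$. Hence $\ell\le k$ and $Q/N^{20}\to\infty$ as $m\to\infty$.

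For (b), take the least $k$ with $\gamma^{-k}\ge m^{7+\lceil61/\nu\rceil}$, and put $\theta=\ell=0$ and $Q=\kappa^\nu$. Then $N=m^{3+o(1)}$, the promise holds, and $Q\ge m^{61}$. Again $Q/N^{20}\to\infty$.

In both cases $\tau\le1$. Run the algorithm on the instance of Theorem~\ref{thm:hard}, and compute $\Tr[DP(\pi)]$ exactly for its output $\pi$ by solving a Lyapunov equation. If $\Phi$ is satisfiable, then $\inf_{\Dom}J=O(N\tau)$. Since $\kappa^{-\theta}\le\gamma^\ell$ and $\kappa\tau=O(N^7)$, we get
\[
\Tr[DP(\pi)]=O(\gamma^\ell N^8/Q)<\gamma^\ell N^{-12}=\gamma^\ell\eps^2 .
\]
If $\Phi$ is unsatisfiable, then $\Tr[DP(\pi)]\ge\gamma^\ell\eps^2$ by Lemma~\ref{lem:no}. This decides 3-SAT.
\end{proof}

The case $\theta=0$ concerns static gains, for which $\bar K$ attains a ratio of at most $\kappa$ on every instance. For $\theta>0$, the policy $\pi_\ell$ with $\ell=\lfloor\theta\log_{1/\gamma}\kappa\rfloor$ attains the ratio $O(\kappa^{1-\theta})$ on the hard instances.

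\begin{remark}
The proofs of Theorems~\ref{thm:upper} and~\ref{thm:hard} and of Corollary~\ref{cor:hard} remain valid for $\sigma=0$. Fix a rational $r\in(0,1)$ and let $\gamma=r^2$. Then $\Tr[DP(K)]$ is the ordinary undiscounted cost of $K$ for the system $(rA,rB)$, and $K\in\Dom$ means that the closed-loop poles of that system lie in $|z|<r$. The gain $\bar K$ is the discrete-time form of the Anderson--Moore design \cite{am}. Thus the LQR problem with a prescribed degree of stability is NP-hard. Unless $\mathrm P=\mathrm{NP}$, that design has the best polynomial-time worst-case ratio up to a power of $\log\kappa$.
\end{remark}

\section{Descent methods}\label{sec:descent}
If $K^*$ is stable, then the constrained problem is easy when the model is known. A method whose critic needs a stationary distribution must nevertheless travel through $\Dom$. The PL condition does not prevent it from being trapped there. We write $\mathbf1=(1,\dots,1)$.

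\begin{theorem}\label{thm:traps}
Fix $\gamma\in(0,1)$, and let $p\ge m_0$ and $\Lambda\ge2$. There exist a single-input instance with $n=O(p^3\log^3(p\Lambda))$ and $K^*\in\Dom$, a level $c_0$, and stable gains $\hat K^y$, $y\in\{\pm1\}^p$, with the following properties.
\begin{itemize}
\item[\textup{(i)}] We have $\Lambda J(\hat K^y)<c_0$ for all $y$, and these $2^p$ gains lie in different connected components of $\mathcal S=\{K\in\Dom:J(K)<c_0\}$.
\item[\textup{(ii)}] If $y\ne\mathbf1$, then $J\ge\Lambda J(K^*)$ on the whole component of $\hat K^y$.
\end{itemize}
\end{theorem}
\begin{proof}
Apply the construction of Section~\ref{sec:constr} to the formula with $p$ variables and no clauses. Keep $B$, $R$ and $D$, but replace $A$ by $\hat A=A+BK^{\mathbf1}$. Take $S=\hat\tau I$ and $\sigma^2=\hat\tau$, where $0<\hat\tau\le\gamma^k$ is chosen below. Put $\hat K^y=K^y-K^{\mathbf1}$ and $c_0=\gamma\eps^2/(1-\gamma)$.

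Since $\hat A+B\hat K^y=A+BK^y$, all these gains are stable by Lemma~\ref{lem:encode}, including $\hat K^{\mathbf1}=0$. As in Lemma~\ref{lem:yes}, they apply no input before time $k$ when the delay lines start empty. Hence
\[
J(\hat K^y)=O(\hat\tau N+\gamma^kmN)=O(\gamma^kmN).
\]
We can therefore choose $k=O(\log(p\Lambda))$ such that $\Lambda J(\hat K^y)<c_0$ for all $y$ and all $\hat\tau\le\gamma^k$.

Let $K\in\mathcal S$. From $P(K)\succeq K^\top K$ we get $KDK^\top<\eps^2$. Thus $K+K^{\mathbf1}$ is a stable gain for $(A,B)$ with $f_0=1$ and $\|g_0\|<\eps$. By Lemma~\ref{lem:decode} with $z_0=1$, its real numbers $f_i(1)$ satisfy $|f_i(1)|>2/3$. They depend continuously on $K$, so $\sign f(1)$ is constant on each component of $\mathcal S$. At $\hat K^y$ it equals $y$. This proves (i).

If $\sign f(1)\ne\mathbf1$, then $1-f_i(1)>1$ for some $i$. This number is the sum of the $k$ entries of $K$ on the $i$-th delay line. Hence $\|K\|^2\ge1/k$ and $J(K)\ge\gamma^{k+1}/k$, independently of $\hat\tau$. As $\hat\tau\to0$, we have $J(K^*)\le J(0)\to0$ and $P_\gamma\preceq P(0)\to0$, so $K^*\to0$. Since $\hat A$ is stable, a sufficiently small $\hat\tau$ gives both $K^*\in\Dom$ and (ii).
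\end{proof}

Consequently, a continuous path of stable gains that starts at $\hat K^y$ with $y\ne\mathbf1$ must multiply its cost by more than $\Lambda$ before it can reach a cost below $\Lambda J(K^*)$. The assumption in \cite{jsw} that $\gamma$ is close to $1$ excludes such traps. The weaker assumption $K^*\in\Dom$ does not.

\section{Conclusion}\label{sec:concl}
For a fixed discount factor, requiring stability makes the LQR problem NP-hard. Among polynomial-time methods, the undiscounted optimal gain is nearly the best choice in the worst case. On the hard instances each step of memory improves the attainable ratio by a factor $\gamma$, and no efficient method gains more, up to a polylogarithmic factor in total. We have not tried to optimize the exponent of this factor.

Our instances are stabilizable but not controllable, and $\kappa$ and the condition number of the noise grow with $n$, although only polynomially in Corollary~\ref{cor:hard}(b). It remains open whether the constrained problem is hard when these quantities are bounded by a constant.

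\end{document}
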